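\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\perm}{\mathrm{Perm}}
\newcommand{\ds}{\mathrm{DS}}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\map}{\mathrm{Map}}
\newcommand{\tr}{\mathrm{tr}}

\title{A Note on Exactness Thresholds for Doubly Stochastic Relaxations and the Gromov-Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov-Wasserstein problem optimizes over couplings, and its solutions need not be maps. We determine, up to an absolute constant, how close to equilateral two uniformly weighted metric spaces must be to guarantee that a map is optimal. Let the spaces have $n$ and $m$ points, where $m$ divides $n$, let $p\geq 1$ be the exponent of the loss, and put $\kappa=\min\{m,\sqrt n\}$. If the off-diagonal entries of both distance matrices lie in $[1-\epsilon,1]$ with $\epsilon\leq \frac14\kappa^{-1/p}$, then every optimal coupling is induced by a map. If $K\kappa^{-1/p}\leq\epsilon\leq\frac12$, for an absolute constant $K$, then there are such spaces for which no map is optimal. For $p=2$ and $m=n$ the threshold has order $n^{-1/4}$, whereas the concavity argument in Soh's NP-hardness proof reaches only order $1/n$.

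We also find, to within about six percent for large $n$, the smallest $\gamma$ for which the penalty $-\gamma\|X\|_F^2$ makes the doubly stochastic relaxation exact for all quadratic assignment costs with entries in $[0,1]$. For $n\geq3$ it lies between $\lfloor 2\sqrt n\rfloor-1$ and $2.13\sqrt n+1$, although concavity can require a penalty of order $n^2$.
\end{abstract}

\section{Introduction}

In optimal transport between two uniform measures on $n$ points, nothing is gained by splitting mass. The cost is linear and the extreme couplings are permutations, so some permutation is optimal. The Gromov-Wasserstein (GW) problem \cite{Memoli} compares distances within two spaces, which makes its cost quadratic. Splitting mass can then be strictly better, already for $n=4$ \cite{Vayer26}. It is useful to know when this cannot happen, both for reading an optimal coupling as a matching and for encoding combinatorial problems as GW instances.

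{\bf The discrete problem.} Throughout, $m\geq2$ divides $n$, and $r:=n/m$. Consider metric spaces on $[n]$ and $[m]$ with uniform measures. Fix $p,q\in[1,\infty)$, and let $P\in\mathbb{R}^{n\times n}$ and $Q\in\mathbb{R}^{m\times m}$ contain the $q$-th powers of the distances. After multiplication by $n$, the couplings form the polytope
$$
\cpl(n,m):=\{X\in\mathbb{R}^{n\times m}: X\one=\one,\ X^T\one=r\one,\ X\geq0\}.
$$
Up to a monotone change of the objective, the GW problem is
\begin{equation}\label{eq:gw}
\min_X~~ g(X):=\sum_{ijkl}|P_{ij}-Q_{kl}|^pX_{ik}X_{jl}\quad\mathrm{s.t.}\quad X\in\cpl(n,m).
\end{equation}
We write $\map(n,m)$ for the set of $0/1$ matrices in $\cpl(n,m)$. We call them \emph{maps} and identify them with the $r$-to-one functions $[n]\to[m]$. When $m=n$, the two sets are the doubly stochastic matrices $\ds(n)$ and the permutation matrices $\perm(n)$. The quantity
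$$
V(X):=\sum_{ik}X_{ik}(1-X_{ik})
$$
equals $n-\|X\|_F^2$ on $\cpl(n,m)$. It is zero at maps and positive at all other couplings. As usual, $I$ is the identity matrix and $J$ is the all-ones matrix.

\subsection{When is an optimal coupling a map?}

Computing the GW distance is NP-hard \cite{BGP,Soh}. The note of Soh \cite{Soh} contains two reductions, and each uses a parameter to force an optimum onto $\perm(n)$. The first adds $-\gamma\|X\|_F^2$ to a quadratic assignment objective, with $\gamma$ large enough to make the sum concave. The second, for $p=2$, encodes a graph by perturbing an equilateral space. The perturbation has size about $1/n$, which keeps the space Euclidean and keeps $g$ concave. We ask how small the penalty can be, and how large such perturbations can be, if the same conclusion is to hold for all inputs.

{\bf Concavity.} The standard sufficient condition for a map to be optimal in \eqref{eq:gw} is that $g$ be concave on the couplings \cite{ML,Vayer20,Ryner,MN}; see \cite{Vayer26} for a recent account. Say that $(P,Q)$ has \emph{spread at most} $\epsilon$ if all off-diagonal entries of both matrices lie in $[1-\epsilon,1]$. The upper endpoint is only a normalization, since a common rescaling does not affect the optimal couplings.

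Concavity can fail at very small spread. Let $p=2$ and let $m=n$ be even. Take $P=J-I-\epsilon A$ and $Q=J-I$, where $A$ is the adjacency matrix of the balanced complete bipartite graph. If $s$ is the sign vector of the bipartition, then $g$ is strictly convex in the feasible direction $ss^T$ as soon as $\epsilon>2/n$.

{\bf The threshold.} Maps stay optimal far beyond this point. Put
$$
\kappa:=\min\{m,\sqrt n\}.
$$
Theorem \ref{thm:gw} shows that every optimal coupling is a map when the spread is at most $\frac14\kappa^{-1/p}$. For every $\epsilon$ with $K\kappa^{-1/p}\leq\epsilon\leq\frac12$, it also gives metric spaces of spread at most $\epsilon$ for which no map is optimal. The constant $K$ does not depend on $n,m,p$ or $q$. Thus the threshold decreases with the size of the target until $m$ reaches $\sqrt n$, and then stays at order $n^{-1/(2p)}$.

\subsection{Penalized quadratic optimization and related problems}

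For a tensor $C$ put $f_C(X):=\sum_{ijkl}C_{ijkl}X_{ik}X_{jl}$. Let $\gamma(n,m)$ be the least $\gamma\geq0$ such that
\begin{equation}\label{eq:exact}
\min_{X\in\cpl(n,m)}\big(f_C(X)+\gamma V(X)\big)~=~\min_{X\in\map(n,m)}f_C(X)
\end{equation}
for every $C$ with entries in $[0,1]$. Up to an additive constant, $\gamma V(X)$ is the penalty of \cite[Theorem 2.1]{Soh}. For $n\geq3$, Theorem \ref{thm:penalty} shows that $\gamma(n,m)$ is exactly $m$ when $m\leq2\sqrt n-1$. For all larger $m$ it lies between $\lfloor2\sqrt n\rfloor-1$ and $3\sqrt{n/2}+1$.

{\bf Exact penalties.} Replacing integrality by a concave penalty is classical, both for $0/1$ programs \cite{Rag} and for quadratic assignment \cite{BS}; other penalties are studied in \cite{JLW}. The parameter is usually chosen to dominate a Hessian eigenvalue or a Lipschitz constant. For even $m=n$ and $C_{ijkl}=(1+(-1)^{i+j+k+l})/2$, the function $f_C+\gamma V$ is concave on $\ds(n)$ only if $\gamma\geq n^2/2$.

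{\bf Pipage rounding.} It is enough to have concavity along alternating cycles, as in the method of Ageev and Sviridenko \cite{AS}. This gives $\gamma(n,m)\leq m$, hence a penalty of $n$ in the square case. To reach order $\sqrt n$, our rounding leaves the polytope and returns to it only at the end.

{\bf Integrality gaps.} When $P$ and $Q$ are replaced by adjacency matrices of equal size, \eqref{eq:gw} is a relaxation of the graph edit distance. Pikhurko \cite{Pik} showed that it loses at most a factor $3$. Breitung, Gervens and Grohe \cite{BGG} improved this to $2$ and gave examples with ratio approaching $4/3$. Those results bound the loss, whereas our question is when the loss is zero.

\section{Quadratic Optimization over Doubly Stochastic Matrices}

We treat $\ds(n)$ together with its rectangular versions $\cpl(n,m)$.

\begin{theorem}\label{thm:penalty}
Let $n\geq3$ and let $m\geq2$ divide $n$. Then
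$$
\min\big\{m,\ \lfloor2\sqrt n\rfloor-1\big\}~\leq~\gamma(n,m)~\leq~\min\big\{m,\ 3\sqrt{n/2}+1\big\}.
$$
\end{theorem}

The upper bound comes from a rounding procedure whose error is proportional to $V(X)$. We state it in a form that also serves the next section. An \emph{alternating matrix of length} $\ell\geq1$ is an $n\times m$ matrix
$$
D=\sum_{u=1}^{\ell}e_{i_u}(e_{k_u}-e_{k_{u-1}})^T,
$$
where the rows $i_1,\dots,i_\ell$ are distinct. We require either that the columns $k_0,\dots,k_\ell$ are distinct ($D$ is \emph{open}), or that $\ell\geq2$ and they are distinct except that $k_\ell=k_0$ ($D$ is \emph{closed}). These matrices correspond to column-to-column paths and to cycles with $2\ell$ edges in the complete bipartite graph on rows and columns. Such a $D$ has $\ell$ entries equal to $1$ and $\ell$ entries equal to $-1$, and $D\one=0$. Moreover, $\|D^T\one\|_2^2$ is $2$ if $D$ is open and $0$ if $D$ is closed.

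\begin{proposition}\label{prop:round}
Let $f$ be a quadratic form on $\mathbb{R}^{n\times m}$, and let $a,b>0$ satisfy the following.
\begin{itemize}
\item[(H1)] $f(D)\leq2a\ell^2$ for every alternating matrix $D$ of length $\ell$.
\item[(H2)] In a $0/1$ matrix with exactly one $1$ in each row, moving the $1$ of a row to a column that has fewer than $r$ ones increases $f$ by at most $2b$.
\end{itemize}
Then for every $X\in\cpl(n,m)$ there is a $\Pi\in\map(n,m)$ with
$$
f(\Pi)\leq f(X)+\min\big\{am,\ 3\sqrt{ab/2}+a\big\}\,V(X).
$$
\end{proposition}

\begin{proof}
For $Y\geq0$ with $Y\one=\one$, let $\Gamma(Y)$ be the bipartite graph joining row $i$ to column $k$ when $0<Y_{ik}<1$. We use two facts. First, a row or column with integer sum does not have degree one in $\Gamma(Y)$. Second, suppose that an alternating matrix $D$ is supported on $\Gamma(Y)$ and that a function $\Phi$ is concave along $Y+tD$. At one endpoint of the interval $\{t:0\leq Y+tD\leq1\}$, the value of $\Phi$ is at most $\Phi(Y)$. Passing to that endpoint deletes at least one edge of $\Gamma(Y)$ and creates none. We call this a \emph{move along} $D$.

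[The bound $am$]: Put $\Phi=f+amV$ and start at $Y=X$. If $\Gamma(Y)$ has an edge, then it has a cycle, which gives a closed $D$ of some length $\ell\leq m$. The coefficient of $t^2$ in $\Phi(Y+tD)$ is $f(D)-2am\ell\leq0$, so we can move along $D$. These moves stay in $\cpl(n,m)$ and end at a map.

[The bound $3\sqrt{ab/2}+a$]: Put $s:=\sqrt{b/(2a)}$, $L:=\lceil s\rceil$ and $\gamma:=3as+a=3\sqrt{ab/2}+a$. We now allow the column sums to change, at a price recorded by
$$
\Phi(Y):=f(Y)+\gamma V(Y)+b\,\|Y^T\one-r\one\|_2^2 .
$$
We maintain a matrix $Y\geq0$ with $Y\one=\one$ and a set $S$ of \emph{released} columns such that
\begin{itemize}
\item[(i)] every column outside $S$ has sum $r$;
\item[(ii)] distinct columns of $S$ are at distance at least $2L$, possibly infinite, in $\Gamma(Y)$.
\end{itemize}
Initially $Y=X$ and $S=\emptyset$. Before each move, enlarge $S$ until it is maximal subject to (ii). Finite distances between columns are even, so every column is then within distance $2L-2$ of $S$. Choose a component of $\Gamma(Y)$ that has an edge. It contains at least one released column.

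Suppose it contains two or more. Label each of its columns by a nearest released column. By connectivity, two columns with a common neighbor have different labels. These labels are at distance at most $(2L-2)+2+(2L-2)=4L-2$, and at distance at least $2L$ by (ii). A shortest path between them gives an open $D$ with both ends in $S$, whose length satisfies
$$
s\leq L\leq\ell\leq2L-1\leq2s+1 .
$$
Since $b=2as^2$, the coefficient of $t^2$ in $\Phi(Y+tD)$ is
$$
f(D)-2\gamma\ell+2b~\leq~2a\ell\Big(\ell+\frac{2s^2}{\ell}-3s-1\Big).
$$
The expression in parentheses is convex in $\ell$ and is negative at $\ell=s$ and at $\ell=2s+1$. So the coefficient is negative.

Suppose instead that the component contains exactly one released column. No other vertex of the component has degree one, so the component is not a tree. All its vertices are within distance $2L-1$ of the released column. A breadth-first search tree from that column, together with one further edge, therefore contains a cycle with at most $4L-2$ edges. This gives a closed $D$ of length $\ell\leq2L-1\leq2s+1$. The coefficient of $t^2$ is now at most $2\ell(a\ell-\gamma)\leq0$.

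In either case we move along $D$. Property (i) is preserved because only released columns change their sums. Property (ii) is preserved because deleting edges cannot shorten distances. After at most $nm$ moves, $Y$ is a $0/1$ matrix and
$$
f(Y)+b\,\|Y^T\one-r\one\|_2^2=\Phi(Y)\leq\Phi(X)=f(X)+\gamma V(X).
$$

It remains to restore the column sums. The vector $Y^T\one-r\one$ has integer entries that sum to zero. Let $2d$ be its $\ell_1$ norm, so that $2d\leq\|Y^T\one-r\one\|_2^2$. Reassigning $d$ rows, one at a time, from overfull to underfull columns produces a map $\Pi$. By (H2), $f(\Pi)\leq f(Y)+2bd\leq\Phi(Y)$.
\end{proof}

For rational data this procedure runs in polynomial time, since a common denominator of the entries of $X$ remains a common denominator of the entries of $Y$.

Both of our lower bounds use the following coupling. Given $2\leq\ell\leq m$, let $i^+$ be the cyclic successor of $i$ in $[\ell]$. Fix a map $\tau_0$ with $\tau_0(i)=i$ for $i\in[\ell]$. We call the rows in $Z:=[n]\setminus[\ell]$ \emph{anchors}. Define $X^\star\in\cpl(n,m)$ by
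\begin{equation}\label{eq:xstar}
X^\star_{ii}=X^\star_{ii^+}=\tfrac12\quad(i\in[\ell]),\qquad X^\star_{z\,\tau_0(z)}=1\quad(z\in Z),
\end{equation}
with all other entries zero. Then $V(X^\star)=\ell/2$. A map supported on the support of $X^\star$ agrees with $\tau_0$ on $Z$, so it permutes $[\ell]$. On $[\ell]$ it must therefore be either the identity or the shift $i\mapsto i^+$.

\begin{proof}[Proof of Theorem \ref{thm:penalty}]
Let $C$ have entries in $[0,1]$. For an alternating $D$, exactly $2\ell^2$ of the products $D_{ik}D_{jl}$ are positive, so (H1) holds with $a=1$. Reassigning one row affects $2n-1$ pairs $(i,j)$, so (H2) holds with $b=n$. Proposition \ref{prop:round} gives the upper bound.

For the lower bound take $\ell=\min\{m,\lfloor2\sqrt n\rfloor-1\}\geq2$. For $i\in[\ell]$, color the position $(i,i)$ red and the position $(i,i^+)$ blue. Color all positions outside the support of $X^\star$ black. Set $C_{ijkl}=1$ if $(i,k)$ and $(j,l)$ are both red, or are both blue, or at least one of them is black. Otherwise set $C_{ijkl}=0$. A coupling with red, blue and black mass $u$, $v$ and $w$ has cost
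$$
f_C=u^2+v^2+2nw-w^2 .
$$
The two maps with $w=0$ have cost $\ell^2$. Every other map has $1\leq w\leq n$ and $u+v\geq(\ell-w)_+$. The function $\frac12(\ell-w)_+^2+2nw-w^2$ is nondecreasing on $[0,n]$, so such a map has cost at least
$$
\tfrac12(\ell-1)^2+2n-1\geq\ell^2,
$$
where we used $4n\geq(\ell+1)^2$. On the other hand, $f_C(X^\star)+\gamma V(X^\star)=(\ell^2+\gamma\ell)/2$. Hence \eqref{eq:exact} fails for every $\gamma<\ell$.
\end{proof}

\section{The Gromov-Wasserstein Problem}

The GW objective contains a penalty of its own, because splitting a point compares a zero distance with a positive one. In Step 1 we combine this penalty with Proposition \ref{prop:round}. Steps 2--4 construct the matching example. This takes more work than in the previous section, since the cost tensor must now come from two distance matrices.

Throughout, $\lambda:=(1-\epsilon)^p$. We use the following identities, which hold on $\cpl(n,m)$:
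\begin{equation}\label{eq:collisions}
\sum_i\sum_{k\neq l}X_{ik}X_{il}=V(X),\qquad\sum_k\sum_{i\neq j}X_{ik}X_{jk}=n(r-1)+V(X).
\end{equation}

{\bf [Step 1 -- Small spread forces a map]:}

\begin{proposition}\label{prop:upper}
If $(P,Q)$ has spread at most $\epsilon:=\frac14\kappa^{-1/p}$, then every optimal solution of \eqref{eq:gw} is a map.
\end{proposition}

\begin{proof}
Define
$$
f(X):=\sum_{i\neq j}\sum_{k\neq l}|P_{ij}-Q_{kl}|^pX_{ik}X_{jl}+\sum_{i\neq j}\sum_k(P_{ij}^p-\lambda)X_{ik}X_{jk}.
$$
Since $Q_{kl}^p\geq\lambda$ for $k\neq l$, the identities \eqref{eq:collisions} give
\begin{equation}\label{eq:builtin}
g(X)\geq f(X)+\lambda n(r-1)+2\lambda V(X),
\end{equation}
with equality at maps.

The coefficients of the first sum in $f$ lie in $[0,\epsilon^p]$, and those of the second lie in $[0,1-\lambda]$. Two nonzero entries in the same column of an alternating matrix have opposite signs, so the second sum is nonpositive on alternating matrices. Hence (H1) holds with $a=\epsilon^p$. Moving a row into a column with fewer than $r$ ones increases the first sum by at most $2\epsilon^pn$ and the second by at most $2(1-\lambda)r$. Hence (H2) holds with $b=\epsilon^pn+(1-\lambda)r$.

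We claim that $\gamma:=\min\{am,3\sqrt{ab/2}+a\}$ is less than $2\lambda$. Put $x:=a\kappa=4^{-p}$. Since $\lambda\geq(3/4)^p$, we have $x\leq\frac49\lambda^2$. If $\kappa=m$, then $\gamma\leq x<2\lambda$. If $\kappa=\sqrt n$, then $r\leq\sqrt n$, and so $ab\leq x(x+1-\lambda)\leq x$. In this case
$$
\gamma\leq3\sqrt{x/2}+x\leq\big(\sqrt2+\tfrac49\big)\lambda<2\lambda .
$$

Now let $X$ be a coupling with $V(X)>0$. Proposition \ref{prop:round} gives a map $\Pi$ with $f(\Pi)<f(X)+2\lambda V(X)$. By \eqref{eq:builtin}, $g(\Pi)<g(X)$.
\end{proof}

{\bf [Step 2 -- A rigid target]:} The target space will be described by a graph in which each vertex is robustly identified by its neighbors. By a \emph{partial relabeling} we mean an injection $\sigma$ from a subset of $[m]$ containing $[m]\setminus[\ell]$ into $[m]$. We write $|\sigma|$ for the number of points $k$ in its domain with $\sigma(k)\neq k$.

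\begin{lemma}\label{lem:rigid}
There is an absolute constant $m_0$ with the following property. For $m\geq m_0$ and $2\leq\ell\leq m/1000$, there is a symmetric matrix $B\in\{0,1\}^{m\times m}$ with unit diagonal such that:
\begin{itemize}
\item[(B0)] for $k,l\in[\ell]$, we have $B_{kl}=1$ if and only if $k$ and $l$ have the same parity;
\item[(B1)] every row sum of $B$ is within $m/500$ of $m/2$;
\item[(B2)] for distinct $k,k',k''$, at least $m/10$ indices $l\notin[\ell]$ satisfy $B_{kl}=1$ and $B_{k'l}=B_{k''l}=0$;
\item[(B3)] any two partial relabelings $\sigma,\rho$ satisfy
$$
\sum_{k\in\operatorname{dom}\sigma}\ \sum_{l\in\operatorname{dom}\rho}|B_{kl}-B_{\sigma(k)\rho(l)}|\geq\frac m{32}\max\{|\sigma|,|\rho|\}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Regard the entries of $B$ as indexed by unordered pairs. Fix the diagonal and the entries prescribed by (B0), and let all other entries be independent fair coins.

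The expectation of a row sum is within $\ell/2\leq m/2000$ of $m/2$. In (B2), the indices $l\notin[\ell]\cup\{k,k',k''\}$ qualify independently, each with probability $1/8$. By Hoeffding's inequality and a union bound, (B1) and (B2) hold with probability tending to one as $m\to\infty$, uniformly in $\ell$.

For (B3), we may assume by symmetry that $t:=|\sigma|\geq|\rho|$ and $t\geq1$. Consider the terms $(k,l)$ with $\sigma(k)\neq k$ and $l\notin[\ell]\cup\{k,\sigma(k)\}$. For large $m$ there are at least $t(m-\ell-2)\geq7tm/8$ of them. Each compares the coin $B_{kl}$ with a different entry, because $\sigma(k)\notin\{k,l\}$.

Since $\sigma$ and $\rho$ are injective, an entry occurs in at most four terms. Each term therefore shares an entry with at most six others, and we can greedily select at least $tm/8$ terms that use pairwise disjoint entries. The selected terms are independent fair coins. By Hoeffding's inequality, their sum is below $tm/32$ with probability at most $e^{-tm/64}$.

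These terms depend only on the points moved by $\sigma$ and $\rho$ and on their images. For a given $t$ there are at most $(m^2)^t(m^2+1)^t\leq(2m^4)^t$ such choices. Hence (B3) fails with probability at most $\sum_{t\geq1}(2m^4e^{-m/64})^t$, which tends to zero.
\end{proof}

{\bf [Step 3 -- A source that prefers to split]:} Assume that $\kappa\geq\max\{m_0,8000\}$, and let $\ell$ be the largest even integer not exceeding $\kappa/1000$. Then
\begin{equation}\label{eq:ell}
\ell\leq m/1000,\qquad\ell^2\leq n/10^6,\qquad\ell-2>\kappa/2000 .
\end{equation}
Take $B$ from Lemma \ref{lem:rigid}, and take $\tau_0$, $Z$ and $X^\star$ as in \eqref{eq:xstar}. Define a symmetric matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal by
$$
\begin{aligned}
A_{zz'}&=B_{\tau_0(z)\tau_0(z')} &&\text{for distinct } z,z'\in Z,\\
A_{iz}&=\max\{B_{i\,\tau_0(z)},\,B_{i^+\tau_0(z)}\} &&\text{for } i\in[\ell],\ z\in Z,\\
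A_{ij}&=1-B_{ij} &&\text{for distinct } i,j\in[\ell].
\end{aligned}
$$
The anchors copy the target, and they attract each row $i\in[\ell]$ to the columns $i$ and $i^+$. Inside $[\ell]$, however, the identity and the shift get every pair wrong. We count mismatches by
$$
M(X):=\sum_{i\neq j}\sum_{kl}|A_{ij}-B_{kl}|X_{ik}X_{jl}.
$$

\begin{lemma}\label{lem:gap}
Every map $\tau$ satisfies $M(\tau)\geq M(X^\star)+\ell(\ell-1)/2$.
\end{lemma}

\begin{proof}
Write $M=M_0+2M_1+M_2$, where $M_0$, $M_1$ and $M_2$ collect the pairs $(i,j)$ in $[\ell]\times[\ell]$, $[\ell]\times Z$ and $Z\times Z$, respectively. For $k\in[m]$ and $i\in[\ell]$, put
$$
N_k:=\{z\in Z:B_{k\,\tau_0(z)}=1\},\qquad U_i:=N_i\cup N_{i^+},\qquad E:=\sum_{i\in[\ell]}\big(|U_i|-|N_i|\big).
$$
When the anchors follow $\tau_0$, sending $i\in[\ell]$ to $k$ contributes to $M_1$ the amount
\begin{equation}\label{eq:rowcost}
|U_i\,\triangle\,N_k|=|U_i|-|N_k|+2|N_k\setminus U_i| .
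\end{equation}
The last term vanishes for $k\in\{i,i^+\}$. So $X^\star$ and the two maps in its support all have $M_1=E$ and $M_2=0$.

Since $\ell$ is even, the shift reverses all parities. By (B0), both maps therefore have $M_0=\ell(\ell-1)$. Under $X^\star$, each row of $[\ell]$ is split equally between an even and an odd column, so $M_0(X^\star)=\ell(\ell-1)/2$. It remains to prove that $M(\tau)\geq2E+\ell^2$ for every other map $\tau$.

Let $t$ be the number of anchors with $\tau(z)\neq\tau_0(z)$, which we call \emph{misplaced}. Let $w$ be the number of $i\in[\ell]$ with $\tau(i)\notin\{i,i^+\}$. Then $t+w\geq1$.

[Bounding $M_2$]: The bipartite multigraph with an edge from $\tau_0(i)$ to $\tau(i)$ for each $i\in[n]$ is $r$-regular. By K\H{o}nig's theorem it is a union of $r$ perfect matchings. Thus $[n]$ splits into sets $I_1,\dots,I_r$, on each of which both $\tau_0$ and $\tau$ are bijections onto $[m]$. The rule $\sigma_u(\tau_0(z))=\tau(z)$, for $z\in I_u\cap Z$, defines partial relabelings with $\sum_u|\sigma_u|=t$. Since $B$ has constant diagonal, including the pairs $z=z'$ adds nothing to the sum below. Applying (B3) to each pair $(\sigma_u,\sigma_v)$ gives
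$$
M_2(\tau)=\sum_{z,z'\in Z}|B_{\tau_0(z)\tau_0(z')}-B_{\tau(z)\tau(z')}|\geq\sum_{u,v=1}^r\frac{m|\sigma_u|}{32}=\frac{tn}{32}.
$$

[Bounding $M_1$]: Replacing $\tau(z)$ by $\tau_0(z)$ for all anchors changes at most $t\ell$ terms of $M_1(\tau)$. By \eqref{eq:rowcost},
$$
M_1(\tau)\geq\sum_{i\in[\ell]}\Big(|U_i|-|N_{\tau(i)}|+2|N_{\tau(i)}\setminus U_i|\Big)-t\ell .
$$
If $\tau(i)\notin\{i,i^+\}$, then $|N_{\tau(i)}\setminus U_i|\geq rm/10=n/10$ by (B2).

Next, $|N_k|$ is $r$ times the $k$-th row sum of $B$, minus a number between $0$ and $\ell$. By (B1), any two of the numbers $|N_k|$ differ by at most $n/250+\ell\leq n/200$. A column of $[\ell]$ that receives no row of $[\ell]$ under $\tau$ must receive a misplaced anchor, so there are at most $t$ such columns. It follows that
$$
\sum_{i\in[\ell]}|N_{\tau(i)}|\leq\sum_{i\in[\ell]}|N_i|+\frac{tn}{200}.
$$
Consequently $M_1(\tau)\geq E+wn/5-tn/200-t\ell$.

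Combining the two bounds and using \eqref{eq:ell}, we obtain
$$
M(\tau)\geq2E+\frac{2wn}5+tn\Big(\frac1{32}-\frac1{100}-\frac1{500}\Big)\geq2E+\frac n{100}\geq2E+\ell^2 ,
$$
as required.
\end{proof}

{\bf [Step 4 -- Passing to metric spaces]:} For $0<\epsilon\leq\frac12$, let $P$ and $Q$ have zero diagonal and off-diagonal entries
$$
P_{ij}:=1-\epsilon A_{ij},\qquad Q_{kl}:=1-\epsilon B_{kl}.
$$
The $q$-th roots of these entries lie in $[\frac12,1]$, so they satisfy the triangle inequality. Thus $P$ and $Q$ come from metric spaces, and the pair has spread at most $\epsilon$.

\begin{proposition}\label{prop:lower}
For these spaces, every map $\tau$ satisfies $g(\tau)-g(X^\star)\geq\frac\ell2\big(\epsilon^p(\ell-1)-2\big)$.
\end{proposition}

\begin{proof}
Let $i\neq j$. If $k\neq l$, then $|P_{ij}-Q_{kl}|^p=\epsilon^p|A_{ij}-B_{kl}|$. If $k=l$, then $B_{kk}=1$ and $\lambda+\epsilon^p\leq1$ give
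$$
|P_{ij}-Q_{kk}|^p\geq\lambda+\epsilon^p|A_{ij}-B_{kk}|,
$$
with equality when $A_{ij}=1$. By \eqref{eq:collisions}, every map satisfies $g(\tau)\geq\epsilon^pM(\tau)+\lambda n(r-1)$.

Two distinct rows share a column of $X^\star$ in only three situations: they are anchors with the same image under $\tau_0$; one is some $i\in[\ell]$ and the other is an anchor with image $i$ or $i^+$; or they are $i$ and $i^+$. In each situation the corresponding entry of $A$ is $1$, so equality holds above. The terms of $g$ with $i=j$ have coefficient at most $1$, and coefficient $0$ when also $k=l$. Using \eqref{eq:collisions} again,
$$
g(X^\star)\leq\epsilon^pM(X^\star)+\lambda n(r-1)+2V(X^\star).
$$
The claim follows from Lemma \ref{lem:gap} and $V(X^\star)=\ell/2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:gw}
There is an absolute constant $K$ such that the following holds. Let $p,q\in[1,\infty)$, let $m\geq2$ divide $n$, and put $\kappa=\min\{m,\sqrt n\}$. Consider the GW problem \eqref{eq:gw} between uniformly weighted metric spaces with $n$ and $m$ points.
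\begin{itemize}
\item[(a)] If $(P,Q)$ has spread at most $\frac14\kappa^{-1/p}$, then every optimal coupling is a map.
\item[(b)] If $K\kappa^{-1/p}\leq\epsilon\leq\frac12$, then there are spaces, with all off-diagonal entries of $P$ and $Q$ in $\{1-\epsilon,1\}$, for which no optimal coupling is a map.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Proposition \ref{prop:upper}. For (b), take $K:=\max\{m_0,4000\}$. The hypothesis forces $\kappa\geq(2K)^p\geq2K$, so the construction of Step 3 is available. It also gives $\epsilon^p\geq K/\kappa$, and hence $\epsilon^p(\ell-1)>2$ by \eqref{eq:ell}. By Proposition \ref{prop:lower}, $X^\star$ is strictly better than every map.
\end{proof}

\subsection{The squared loss}

In \cite{Soh} we have $p=2$ and $m=n$, and the two spaces are perturbed by very different amounts. For the squared loss we can allow this too, and the relevant quantity is the product of the two amounts.

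\begin{proposition}\label{prop:square}
Let $p=2$, $m=n\geq3$ and $0<\alpha,\beta\leq\frac12$. Consider $P=J-I-\alpha F$ and $Q=J-I-\beta G$, where $F$ and $G$ are symmetric, with zero diagonal and entries in $[0,1]$.
\begin{itemize}
\item[(a)] If $\alpha+\beta+3\alpha\beta\sqrt n<1$, then every optimal coupling is a permutation.
\item[(b)] If $\alpha\beta\sqrt n\geq K$, then there are adjacency matrices $F,G$ for which no permutation is optimal.
\end{itemize}
\end{proposition}

\begin{proof}
Put $T(X):=\tr(FXGX^T)$. Expanding the square and using $XJ=JX=J$, we find that on $\ds(n)$ the objective $g$ is a constant minus $2h$, where
$$
h(X):=\tr\big((I+\alpha F)X(I+\beta G)X^T\big).
$$
By \eqref{eq:collisions}, both $\tr(FXX^T)$ and $\tr(GX^TX)$ lie in $[0,V(X)]$. Therefore
\begin{equation}\label{eq:sandwich}
n-V(X)+\alpha\beta\,T(X)~\leq~h(X)~\leq~n-(1-\alpha-\beta)V(X)+\alpha\beta\,T(X).
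\end{equation}

For (a), apply Theorem \ref{thm:penalty} to $C_{ijkl}=1-F_{ij}G_{kl}$. Since $\gamma(n,n)\leq3\sqrt n$, a permutation $\Pi$ maximizing $T$ over $\perm(n)$ satisfies $T(\Pi)\geq T(X)-3\sqrt n\,V(X)$ for all $X\in\ds(n)$. By \eqref{eq:sandwich}, $h(\Pi)>h(X)$ whenever $V(X)>0$.

For (b), the hypothesis forces $\kappa=\sqrt n\geq4K$, so we may take $F=A$ and $G=B-I$ from Step 3. On $\ds(n)$ we have
$$
\sum_{ijkl}|F_{ij}-G_{kl}|X_{ik}X_{jl}=\|F\|_F^2+\|G\|_F^2-2T(X).
$$
At a permutation the left side equals $M$. At $X^\star$ it equals $M(X^\star)+\ell/2$. Indeed, the terms with $i=j$ vanish because $G_{ii^+}=0$, while the terms with $i\neq j$ and $k=l$ now contribute $V(X^\star)$ in place of zero. By Lemma \ref{lem:gap},
\begin{equation}\label{eq:tracegap}
T(X^\star)\geq T(\Pi)+\ell(\ell-2)/4\qquad\text{for all }\Pi\in\perm(n).
\end{equation}
By \eqref{eq:sandwich} and \eqref{eq:ell}, $h(X^\star)-h(\Pi)\geq\frac\ell4\big(\alpha\beta(\ell-2)-2\big)>0$.
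\end{proof}

Inequality \eqref{eq:tracegap} also shows that, for large $n$, the objective $\tr((J-F)XGX^T)$ needs a penalty of at least $(\ell-2)/2>\sqrt n/4000$. So the order $\sqrt n$ is necessary even for the trace form of quadratic assignment used in \cite[Theorem 2.1]{Soh}, with symmetric $0/1$ matrices.

\begin{remark}
The instance in \cite{Soh} is, after rescaling, the case where $\alpha=\frac12$ and $F$ is the adjacency matrix of the $n$-cycle. For $\alpha=\frac12$ and arbitrary graphs, Proposition \ref{prop:square} places the threshold for $\beta$ at order $n^{-1/2}$. For the cycle itself, some permutation is optimal for every $\beta\leq\frac12$. To see this, write $I+\frac12F=\frac12\sum(e_i+e_j)(e_i+e_j)^T$, summing over the edges of the cycle. For an alternating $D$, the value $h(D)$ is then a sum of terms $\frac12v^T(I+\beta G)v$ in which $v$ has at most four nonzero entries. Each term is nonnegative, because $v^TGv\geq-\frac12\|v\|_1^2\geq-2\|v\|_2^2$. Moves along closed alternating matrices therefore reach a permutation without decreasing $h$.
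\end{remark}

\subsection{Relation to prior work}

The penalty and the encoding of graphs by nearly equilateral spaces are taken from \cite{Soh}. Moving along alternating paths and cycles is pipage rounding \cite{AS}, and the bound $\gamma(n,m)\leq m$ is a direct application of it. Cutting long alternating cycles into pieces of length about $\sqrt n$ goes back to Arora, Frieze and Kaplan \cite{AFK}; a related cutting procedure appears in \cite{CVZ}. Those procedures are designed for approximation. Exactness requires an error that is proportional to $V(X)$, however close $X$ is to a map. In Proposition \ref{prop:round} this comes from the separated set of released columns and the quadratic price on their sums.

An equal mixture of two rotations of a cycle, held in place by auxiliary vertices, also underlies the example in \cite[Proposition 5]{BGG}. There the gain from splitting is linear in the length of the cycle. We need it to be quadratic, with only $O(\ell^2)$ points in total when $m\geq\sqrt n$. Property (B3) is a two-sided form of the robust asymmetry of random graphs, as studied by Kim, Sudakov and Vu \cite{KSV}.

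We have not optimized $K$, and we do not determine the leading constant of $\gamma(n,n)$ within $[2,3/\sqrt2]$. The examples in Theorem \ref{thm:gw} are general metric spaces. For $p=q=2$ they cannot both be Euclidean, since $g$ would then be concave \cite{Vayer20,Ryner}.

\section{AI Disclosure}

This note, including its proofs, was produced by Claude, an AI model.

\end{document}
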